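# Rational Program Synthesis for Generic Specifications with Many Outputs: Four Squares Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program realizes a specification in non-linear real arithmetic (NRA) over the rationals if, on every rational input, it returns a correct rational output or correctly reports that none exists. Such a program can always be synthesized when there is one output. With several outputs it need not exist.

We give a complete synthesis procedure for a decidable class of multi-output specifications. The class contains the generic specifications without equations, for any number of outputs. It also contains the generic specifications with equations, provided that the number of outputs exceeds a computable, very large bound that depends only on the number and degrees of the equations.

The synthesized programs make boundedly many calls to single-output solvers, and write at most one rational number as a sum of four squares. For each fixed specification they never err, run in expected polynomial time, and return outputs of linear bit length. The main ingredient is a polynomial-time version of Birch's theorem on equations in many variables, for systems whose leading forms are fixed. We also show that none of genericity, the lower bound on the number of outputs, and the four-square call can simply be omitted.

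## 1 Introduction

A program that must satisfy a polynomial constraint exactly cannot afford rounding errors. Akshay, Chakraborty, Govind and Joshi [1] therefore study synthesis from NRA specifications with rational inputs and outputs. They solve the problem for one output. For several outputs they give a sound but incomplete procedure, which fixes all outputs except one and calls the single-output solver. They also show that the general problem is equivalent to Hilbert's tenth problem over $\mathbb Q$, which has since been proved unsolvable [15, 3].

This leaves open whether the obstruction affects typical specifications, and whether single-output solvers can be assembled into a complete and efficient method for the others. To see the difficulty, consider

$$y_1^4+\dots+y_n^4+x_1y_1^3+x_2y_2y_3=x_3\quad\wedge\quad x_4<y_1<x_5,$$

with inputs $x_i$ and outputs $y_j$. Rounding a real solution destroys the equation. Fixing all outputs except one leaves a quartic that has no reason to have a rational root. For large $n$, analytic number theory can show that rational solutions exist, but it does so by counting them, and the resulting algorithm is exhaustive search. We want to do better.

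> **Problem.** Given an NRA specification $\varphi(x,y)$, generate a program that, on each rational input $x$, returns a rational $y$ with $\varphi(x,y)$, or returns $\bot$ if there is none. The program should run in time polynomial in the bit length of $x$.

We solve this problem, in expected polynomial time, for the specifications that we call *tame*. The example above is tame once $n$ is large enough. Our contributions are the following.

1. *A decidable class* (Section 2). Generic specifications of given Boolean shape and total degrees are tame if they have no equations, or if they have sufficiently many outputs.
2. *Hardness results* (Section 3).
   - (a) Without genericity, there may be no program.
   - (b) With an equation and few outputs, the outputs may need exponentially many bits.
   - (c) Boundedly many single-output calls do not suffice for all tame specifications.
3. *Algorithms* (Section 4).
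   - (a) Every tame specification is realized by boundedly many single-output calls and at most one four-square call.
   - (b) In particular, fix leading forms of sufficiently high rank. Given arbitrary lower-order terms and an open box containing a nonsingular real zero of the resulting system, a rational zero in the box can be found in expected polynomial time.

The case without equations is elementary, and the substance of the paper is the treatment of equations. We construct a rationally parametrized family of spheres that lie inside the solution set and come arbitrarily close to each of its nonsingular real points. Choosing a sphere is then a problem without equations, and Lagrange's theorem supplies a rational point on it. Our bound on the number of outputs is far beyond practical sizes, and we report no implementation.

**Related work.** Birch [6] proved a local-to-global principle for forms in many variables. Skinner [19] established weak approximation, and Browning and Heath-Brown [9] treated differing degrees. These results can be used to show that exhaustive search terminates in our setting. What we add is the running time and the reduction to single-output calls. We use [9] once, at synthesis time, in an argument close to Brandes's work on forms representing forms [7].

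Our induction on the degree adapts the unirationality argument of Morin and Predonzan; see [16, 12]. That argument restricts to linear subspaces on which the leading forms vanish. Related algebraic methods give density of rational points over fields such as $\mathbb Q(i)$ [4]. Over $\mathbb Q$, such subspaces cease to exist as soon as a definite form appears, either in the specification or midway through the induction. We replace them by spheres, using the polynomial Dvoretzky theorem of Dol'nikov and Karasev [11]. Reducing higher powers to four squares through powers of a quadratic form goes back to Hilbert's solution of Waring's problem [13].

Algorithms for rational points are known for quadrics [10] and for convex semialgebraic sets [18]. We know of no earlier polynomial-time algorithm in the generality of 3(b).

## 2 Preliminaries and Problem Statement

A *specification* is a Boolean combination of polynomial inequalities with rational coefficients, in inputs $x$ and outputs $y=(y_1,\dots,y_n)$. We use effective quantifier elimination over $\mathbb R$ freely [2]. It is only applied at synthesis time.

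Every specification is a disjunction of *clauses*

$$f_1=\dots=f_r=0\ \wedge\ p_1\ge0\ \wedge\dots\wedge\ p_q\ge0\ \wedge\ \theta ,$$

where $\theta$ is built with $\wedge$ and $\vee$ from strict inequalities and from constraints on $x$ alone. Fix a real input. A real zero of $f=(f_1,\dots,f_r)$ is *nonsingular* if the gradients of the $f_i$ in $y$ are independent there. A solution of the clause is *regular* if it is nonsingular and all nearby real zeros of $f$ are also solutions. The set $\mathrm{Reg}(x)$ of regular solutions is open in the zero set of $f$. For $r=0$ it is the interior of the solution set.

The *leading form* of a polynomial is its part of highest degree in $y$. It is *fixed* if it has positive degree and does not involve $x$. For forms $F=(F_1,\dots,F_r)$, let $B(F)\subseteq\mathbb C^n$ be the set where their gradients are dependent. The *rank* of $F$ is

$$b(F)=n-\dim\big(B(F)\cup\{0\}\big).$$

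Throughout, $N(d,r)$ is the computable function of Proposition 13.

**Definition 1.** A clause is *tame* if both of the following hold.

- (T1) For every real input $x$ with $\mathrm{Reg}(x)=\emptyset$, the clause has finitely many real solutions.
- (T2) Either $r=0$, or the equations have fixed leading forms $F$ with $b(F)\ge N(d,r)$, where $d$ is their largest degree.

A specification, given as a disjunction of clauses, is tame if all its clauses are.

Tameness is decidable. Condition (T2) is a dimension computation. Condition (T1) is first-order, because a semialgebraic set is finite exactly when its projections to the axes have empty interior.

**Form of the synthesized program.** A *call program* is a loop-free program with rational arithmetic, comparisons and two kinds of calls.

- $\mathsf{Solve}_\psi(a)$, for a fixed single-output specification $\psi$, returns a rational $z$ with $\psi(a,z)$, or $\bot$ if there is none.
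- $\mathsf{FourSq}(s)$, for rational $s>0$, returns four rationals whose squares sum to $s$.

A call program must be correct whichever valid answers its calls return. The first kind of call is the problem solved in [1]. Our main result is the following.

**Theorem 2.** From a tame specification one can compute a call program that realizes it over $\mathbb Q$. Each run calls $\mathsf{FourSq}$ at most once.

The calls can be implemented so that, on inputs of bit length $L$, the program returns $O(L)$ bits in expected time $O(L^c)$. The exponent $c$ is absolute, and the implied constants depend on the specification. If no clause has an equation, the program is deterministic.

Call a clause *transversal* if all $f_i$ and $p_j$ have fixed leading forms, and every subfamily of these forms has independent gradients at each of its nonzero common complex zeros. This puts no condition on $\theta$ or on lower-order terms.

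**Proposition 3.**

1. A transversal clause is tame if $r=0$ or $n\ge N(d,r)+r$.
2. Fix a Boolean formula in the signs of finitely many polynomials, and a positive total degree for each polynomial. For all coefficients outside a proper algebraic subset, every clause of its disjunctive normal form is transversal. Among integer coefficients bounded by $H$, the exceptional fraction is $O(1/H)$.

The proof is in Appendix A. Two-sided bounds are covered too: for $\alpha<\beta$, the constraint $\alpha\le p\le\beta$ is the disjunction of $\alpha\le p<\beta$ and $\alpha<p\le\beta$.

**Results that we use.** A form of degree $e$ in variables $w$ is *round* if $e$ is even and it is a scalar multiple of $|w|^e=(\sum w_j^2)^{e/2}$, or if it is zero. A tuple is round if all its entries are. We write $\mathbf d=(d_1,\dots,d_r)$ for a vector of positive degrees.

- **(K1)** For all $\mathbf d$ and $k$ there is $h(\mathbf d,k)$ with the following property. For every tuple $F$ of real forms of degrees $\mathbf d$ in at least $h(\mathbf d,k)$ variables, there is a matrix $W$ with $k$ orthonormal columns such that $F(Ww)$ is round. For one form, see [11] for even degree and [5, 11] for odd degree. Tuples follow by iteration, since roundness passes to subspaces. The least valid $h$ is computable by quantifier elimination.
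- **(K2)** Let $Y$ be a smooth, geometrically integral projective variety over $\mathbb Q$ of degree $\Delta$, with $\dim Y\ge(\Delta-1)2^\Delta-1$. If $Y$ has points over $\mathbb R$ and over every $\mathbb Q_p$, then it has a rational point. This is [9, Theorem 1.1], applied in the linear span of $Y$.
- **(K3)** There is a computable $\ell_0(d,R)$ such that, for every prime $p$, any $R$ forms over $\mathbb Q_p$ of positive degrees at most $d$, in at least $\ell_0(d,R)$ variables, have a nonzero common zero [8, 20].
- **(K4)** A positive integer can be written as a sum of four squares by an error-free randomized algorithm in expected polynomial time, unconditionally [17].

We also need an elementary fact.

- **(K5)** Let $g_j$ be complex polynomials with $\deg g_j\le e_j$, and let $G_j$ be the part of $g_j$ of degree $e_j$. Then $\dim\{g=0\}\le\dim\{G=0\}$.

Indeed, the points at infinity of the projective closure of $\{g=0\}$ satisfy $G=0$.

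## 3 Hardness Results

We first explain why the hypotheses above, and the four-square call, are there.

**Theorem 4.**

1. Some specification consisting of one non-strict inequality is realized by no program.
2. Some transversal clause with one equation and two outputs requires outputs of length $2^{\Omega(L)}$ on infinitely many inputs of length $L$.
3. For $n\ge4$, no call program without $\mathsf{FourSq}$ realizes $y_1^2+\dots+y_n^2=x$. This specification is tame for large $n$.

*Proof.* 1. The integers are Diophantine in $\mathbb Q$ [3]. By the MRDP theorem, there is therefore a polynomial $P$ such that rational solvability of $P(x,y)=0$ is undecidable as $x$ ranges over the integers. Take $P^2\le0$.

2. Take $y_1^3+y_2^3=9\wedge x_1<y_1<x_2$. On this elliptic curve the point $(1,2)$ has infinite order. The real locus is connected, so the rational points are dense in it. Hence each input $(j/2^m,(j+1)/2^m)$ with $0\le j<2^m$ has a rational solution, and different inputs need different solutions. By the Mordell–Weil theorem and the quadratic growth of the canonical height [14], only $B^{O(1)}$ rational points have bit length at most $B$. So one of these inputs needs $2^{\Omega(m)}$ bits.

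3. The proof uses Hilbert's irreducibility theorem and is given in Appendix B. ∎

## 4 Algorithmic Procedures for Tame Specifications

### 4.1 What single-output calls can do

**Lemma 5.** The calls can be implemented so that any fixed call program, on inputs of length $L$, handles only numbers of $O(L)$ bits and runs in expected time $O(L^c)$, with $c$ absolute. Only $\mathsf{FourSq}$ uses randomness.

*Proof.* The program has a bounded number of steps, so it suffices to consider one call on arguments of $O(L)$ bits. For $\mathsf{FourSq}(a/b)$, apply (K4) to $ab$ and divide the four numbers by $b$.

For $\mathsf{Solve}_\psi$ we follow [1], but avoid factoring integers. Substitute the arguments and clear denominators. Let $P$ be the product of the nonzero polynomials that remain, and let $a$ be its leading coefficient. It has bounded degree and coefficients of $O(L)$ bits. Its real roots are therefore bounded by $2^{O(L)}$, and distinct roots are at least $2^{-O(L)}$ apart [2].

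Bisection with a Sturm sequence produces, in time $O(L^3)$, a rational of $O(L)$ bits in each interval complementary to the roots. It also approximates each root to within $1/(4|a|)$. Every rational root lies in $a^{-1}\mathbb Z$, so rounding gives one candidate per root. Test $\psi$ at all these points. ∎

**Lemma 6.** Let $S_x$ be a semialgebraic family of sets defined over $\mathbb Q$. One can compute call programs $\mathsf{Open}$ and $\mathsf{Finite}$, using only $\mathsf{Solve}$, such that for rational $x$:

1. if $S_x$ is open and nonempty, $\mathsf{Open}$ returns a rational point of it;
2. if $S_x$ is finite, $\mathsf{Finite}$ returns a rational point of it, or $\bot$ if there is none.

*Proof.* 1. The projection of $S_x$ to the first axis is open and nonempty, so $\mathsf{Solve}$ finds a rational in it. The slice above that rational is open and nonempty. Repeat for the other coordinates.

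2. A cylindrical decomposition gives a bound $K$ on the size of all finite $S_x$. For each axis and each $j\le K$, ask $\mathsf{Solve}$ for the $j$-th smallest element of the projection to that axis. Test all tuples of the rational answers. ∎

These two lemmas already prove Theorem 2 for specifications without equations.

### 4.2 Covering the solutions by spheres

Let $\mathcal F_e(k)$ be the space of forms of degree $e$ in $w=(w_1,\dots,w_k)$. For forms $F$ of degrees $\mathbf d$ and an $n\times k$ matrix $W$, define the linear map

$$\Lambda_W:\ u\longmapsto\big(u\cdot\nabla F_i(Ww)\big)_{i\le r}\ \in\ \bigoplus_{i\le r}\mathcal F_{d_i-1}(k).$$

Write $M(\mathbf d,k)$ for the dimension of the target, and $W^\perp$ for the orthogonal complement of the columns of $W$.

**Definition 7.** A real $n\times k$ matrix $W$ with orthonormal columns is a *$k$-frame* for $F$ if

- (F1) $F(Ww)$ is round, and
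- (F2) the restriction of $\Lambda_W$ to $W^\perp$ is surjective.

Here is how a frame is used. On a sphere $\{u+Ww:|w|^2=s\}$, condition (F1) turns the terms of top degree in $w$ into constants, so every equation loses one degree. Condition (F2) lets us prescribe the new leading forms by solving a linear system for $u$. We will prescribe forms for which we already know a frame. The next lemma provides a dense supply of them.

**Lemma 8.** Let $\mathbf e$ be a nonempty degree vector, and let $k\ge\max\{h(\mathbf e,k'),\,k'+M(\mathbf e,k')\}$. One can compute a rational map $\tau\mapsto(G(\tau),W'(\tau))$ and a polynomial $D_0$, both over $\mathbb Q$, with these properties.

1. For real $\tau$ with $D_0(\tau)\neq0$, the map is defined, $G(\tau)$ is a tuple of forms of degrees $\mathbf e$ on $\mathbb R^k$, and $W'(\tau)$ is a $k'$-frame for it.
2. These tuples $G(\tau)$ are dense among all real tuples of degrees $\mathbf e$ on $\mathbb R^k$.

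*Proof.* Let $E$ consist of the first $k'$ columns of the identity matrix. Let $\mathcal R$ be the vector space of tuples $G^0$ with $G^0(Ew)$ round.

For $G^0\in\mathcal R$, condition (F2) for $E$ says that a Gram determinant, which is a polynomial in $G^0$, is nonzero. This polynomial does not vanish identically on $\mathcal R$. To see this, assign a separate variable $u_{i\alpha}$ among the last $k-k'$ to each pair consisting of an index $i$ and a monomial $w^\alpha$ of degree $e_i-1$ in the first $k'$ variables. Then $G_i^0=\sum_\alpha u_{i\alpha}w^\alpha$ satisfies (F1) and (F2).

Let $\tau=(G^0,v_1,\dots,v_{2k})$, and let $O$ be the product of the reflections $I-2v_jv_j^T/|v_j|^2$. Put $G=G^0\circ O^T$ and $W'=OE$. Let $D_0$ be the Gram determinant times $\prod_j|v_j|^2$. This gives the first property.

Now let $G^*$ be any real tuple. By (K1), it is round on some $k'$ orthonormal columns. Since $k>k'$, these columns form $OE$ for some $O\in SO(k)$. Every such $O$ is a product of exactly $2k$ reflections. We have $G^*\circ O\in\mathcal R$, and an arbitrarily small perturbation within $\mathcal R$ makes the Gram determinant nonzero. ∎

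Next we show that restricting to the directions of a frame rarely creates singularities.

**Lemma 9.** Let $f$ have leading forms $F$ with a $k$-frame $W$, where $k\ge2r+2$. Put $I=\{i:d_i\ge2\}$. Let $Z\subseteq\mathbb C^n$ be the set where the vectors

$$W^Ty,\qquad W^T\nabla f_i(y)\quad(i\in I)$$

are dependent. Then $\dim Z\le n-r-2$.

*Proof.* By (K5), applied to the maximal minors, we may assume $f=F$. Then $Z$ is a cone. Suppose that it has an irreducible component of codimension at most $r+1$. Since $k>r+1$, this component meets the complex column space of $W$ in a point $Ww_0\ne0$.

Write $y=u+Ww$ with $u\in W^\perp\otimes\mathbb C$, and consider

$$\Theta(u,w)=\big(w,\ (\nabla_wF_i(u+Ww))_{i\in I}\big).$$

We claim that $\Theta$ is a submersion at $(0,w_0)$. Its derivative in $w$ is onto the first factor. Its derivative in $u$ is

$$u\longmapsto\big(0,\ (\nabla G_i(w_0))_{i\in I}\big),\qquad G=\Lambda_W(u).$$

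By (F2), the $G_i$ are arbitrary. A form of positive degree can have any gradient at a given nonzero point. This proves the claim.

The set $Z$ is the preimage under $\Theta$ of the $(|I|+1)\times k$ matrices of deficient rank. These have codimension $k-|I|\ge r+2$. So $Z$ has codimension at least $r+2$ at $Ww_0$, a contradiction. ∎

Define $k(\mathbf d)$ by recursion on the largest degree. If all $d_i=1$, let $k(\mathbf d)=\max\{4,2r+2\}$. Otherwise put $\mathbf e=(d_i-1)_{i\in I}$ and $k'=k(\mathbf e)$, and let

$$k(\mathbf d)=\max\{2r+2,\ h(\mathbf e,k'),\ k'+M(\mathbf e,k')\}.$$

Algorithm 1 takes polynomials $f$ of degrees $\mathbf d$, a $k(\mathbf d)$-frame $W$ for their leading forms, a number $\sigma$, and a vector $t$ of free parameters. It uses the following notation.

- $\Pi$ is the orthogonal projection onto $W^\perp$.
- $C$ is the matrix of $\Lambda_W\Pi$ in the monomial basis. By (F2), $CC^T$ is invertible.
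- $H_i(w)$ is the part of $f_i(Ww)$ of degree $d_i-1$.
- For even $d_i$, the number $\gamma_i$ is defined by $F_i(Ww)=\gamma_i|w|^{d_i}$.

> **Algorithm 1.** $\mathsf{Sphere}(f,W,\sigma;\ t)$, where $t=(\tau,z,t')$
>
> 1. Set $G_i\gets0$ for $i\notin I$. If $I\ne\emptyset$, obtain $(G_i)_{i\in I}$ and $W'$ from $\tau$ by Lemma 8.
> 2. $u\gets\Pi z+C^T(CC^T)^{-1}(G-H-Cz)$
> 3. $\sigma'\gets\sigma-|u|^2$
> 4. **if** $I=\emptyset$ **then return** $(u,W,\sigma')$
> 5. For $i\in I$, set $g_i(w)\gets f_i(u+Ww)$. If $d_i$ is even, subtract $\gamma_i\big(|w|^{d_i}-\sigma'^{\,d_i/2}\big)$ from $g_i$.
> 6. $(c,A,s)\gets\mathsf{Sphere}(g,W',\sigma';\ t')$
> 7. **return** $(u+Wc,\ WA,\ s)$

For fixed $\mathbf d$ and $n$, this is a fixed sequence of rational operations. Let $D(t)$ be the product of the polynomials $D_0$ from all levels of the recursion.

**Theorem 10.** Let $f$ be real polynomials whose leading forms have a $k(\mathbf d)$-frame $W$. Let

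$$X=\{y\in\mathbb R^n:|y|^2=\sigma,\ f(y)=0\}.$$

For every real $t$ with $D(t)\ne0$, Algorithm 1 returns a triple $(c,A,s)$ without dividing by zero, and $A$ has at least four columns. Put $S_t=\{c+Aw:|w|^2=s\}$. Then:

1. $S_t\subseteq X$.
2. The closure of the union of the $S_t$ with $s>0$ contains every point of $X$ at which the gradients of $|y|^2,f_1,\dots,f_r$ are independent.

*Proof.* We use induction on the largest degree. Step 2 gives $u\in W^\perp$ and $\Lambda_W(u)+H=G$. Expanding in $w$, we obtain

$$f_i(u+Ww)=F_i(Ww)+G_i(w)+(\text{terms of degree at most }d_i-2).\tag{1}$$

For $i\notin I$ the right side is zero. For $i\in I$, the term $F_i(Ww)$ is zero or is replaced by a constant in Step 5. So $g_i$ has leading form $G_i$, and $W'$ is a frame for these forms. The recursive call is therefore legitimate.

*Part 1.* If $|w|^2=\sigma'$, then $|u+Ww|^2=\sigma$, and $f_i(u+Ww)=g_i(w)$ for $i\in I$. Part 1 follows by induction.

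*Part 2.* Near the given point, $X$ is a manifold of dimension $n-r-1$. By Lemma 9, points outside $Z$ are dense in that manifold. So it suffices to approach a point $y^*\in X\setminus Z$. Write $y^*=u^*+Ww^*$ with $u^*\in W^\perp$. Note that $w^*\neq0$.

Put $G^*=\Lambda_W(u^*)+H$, and take $z=u^*$. For $i\notin I$ we have $G_i^*=f_i(y^*)=0$. If $I=\emptyset$, then $u=u^*$ and $s=|w^*|^2>0$, and $y^*$ itself lies on $S_t$.

Otherwise, since $y^*\notin Z$, the point $w^*$ is a nonsingular solution of

$$|w|^2=\sigma-|u|^2,\qquad f_i(u+Ww)=0\quad(i\in I)\tag{2}$$

for $u=u^*$. By the implicit function theorem, for every $u$ close to $u^*$, system (2) has a nonsingular solution close to $w^*$.

By Lemma 8, we can choose $\tau$ with $D_0(\tau)\ne0$ and $G$ arbitrarily close to $G^*$. Step 2 then gives $u$ arbitrarily close to $u^*$. Fix such a $\tau$ and a nearby nonsingular solution $w$ of (2).

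Step 5 changes the equations only by multiples of $|w|^2-\sigma'$. Hence $w$ is also a nonsingular solution of $|w|^2=\sigma'$, $g=0$. By induction, suitable choices of $t'$ give spheres with $s>0$ that pass arbitrarily close to $w$. Their images under $w\mapsto u+Ww$ are the required spheres. ∎

**Example 11.** Let $y=(u,w)\in\mathbb R^5\times\mathbb R^5$, and consider $|y|^2=x_1\wedge u\cdot w=x_2$. The last five coordinates form a frame for $u\cdot w$.

The first level prescribes the linear form $w\mapsto u\cdot w$ together with four orthonormal vectors in its kernel. Thus $u=\gamma\,Oe_5$ for a rotation $O$ and a number $\gamma\neq0$. The second level solves the linear equation and returns

$$w=O(w_1',\dots,w_4',\,x_2/\gamma),\qquad |w'|^2=x_1-\gamma^2-x_2^2/\gamma^2 .$$

For rational $O$ and $\gamma$, only a sum of four squares remains.

### 4.3 Finding a rational frame

The frames inside the recursion come from Lemma 8. The outermost frame has to fit the given leading forms and has to be rational. This is the only place where we need high rank and analytic number theory.

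For $j\ge1$, let $\mathrm{Bad}_j$ be the set of complex $n\times j$ matrices $V$ such that $V$ has rank less than $j$, or $\Lambda_V$ is not surjective on $\mathbb C^n$. It is a closed cone.

**Lemma 12.** $\operatorname{codim}\mathrm{Bad}_j\ge b(F)-M(\mathbf d,j)-j$.

*Proof.* We may assume $b(F)>0$. Matrices of deficient rank have codimension at least $n-j+1$, so only surjectivity matters. If it fails, there are linear functionals $\lambda_i$ on $\mathcal F_{d_i-1}(j)$, not all zero, such that

$$\sum_i\lambda_i\big(\nabla F_i(Vw)\big)=0\quad\text{in }\mathbb C^n.\tag{3}$$

The tuple $\lambda$ ranges over a projective space of dimension $M(\mathbf d,j)-1$. It therefore suffices to show that, for fixed $\lambda$, the solutions $V$ of (3) have codimension at least $b(F)$.

Let $e$ be the largest $d_i$ with $\lambda_i\ne0$. If $e=1$, then (3) has no solutions, because the linear forms in $F$ are independent. Let $e\ge2$. By (K5), we may keep only the terms with $d_i=e$. The resulting equations define a cone $Z_\lambda$.

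Powers of linear forms span $\mathcal F_{e-1}(j)$. Choose $\xi\in\mathbb C^j$ such that the numbers $\mu_i=\lambda_i((\xi\cdot w)^{e-1})$, for $d_i=e$, are not all zero. On the $n$-dimensional subspace of matrices $V=y\xi^T$, the equations of $Z_\lambda$ read

$$\sum_{d_i=e}\mu_i\nabla F_i(y)=0.$$

They force $y\in B(F)$. So $Z_\lambda$ meets this subspace in dimension at most $n-b(F)$. All components of $Z_\lambda$ pass through the origin, and hence all have codimension at least $b(F)$. ∎

**Proposition 13.** There is a computable function $N(d,r)$ with the following property. Let $F$ be $r\ge1$ rational forms of positive degrees at most $d$, with $b(F)\ge N(d,r)$. Then there is $T\in GL_n(\mathbb Q)$ such that the first $k(\mathbf d)$ coordinate vectors are a frame for $F\circ T$.

*Proof.* Put $k=k(\mathbf d)$ and $h=h(\mathbf d,k)$. Let $\mathcal Y$ be the set of complex $n\times k$ matrices $V$ for which $F(Vw)$ is round. It is defined by $R$ rational forms in $V$ of degrees at most $d$, where $R$ is the codimension of the round tuples among all tuples. The number $R$ depends only on $\mathbf d$. Set

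$$\Delta=d^R,\qquad \ell=\max\{\ell_0(d,R),\ R+1+\Delta2^\Delta\}.$$

Choose $N(d,r)$ larger than both $M(\mathbf d,h)+h$ and $M(\mathbf d,k)+k+\ell$, for each of the finitely many possible $\mathbf d$.

*Smoothness.* The derivative of $V\mapsto F(Vw)$ sends a matrix with columns $u_1,\dots,u_k$ to $\sum_jw_j\Lambda_V(u_j)$. It is surjective outside $\mathrm{Bad}_k$. So the $R$ equations of $\mathcal Y$ have independent gradients there.

*A real point.* By Lemma 12 there is a real matrix $V_1\notin\mathrm{Bad}_h$. Apply (K1) to $F\circ V_1$ to obtain an $h\times k$ matrix $W_1$. Then $V_0=V_1W_1$ lies in $\mathcal Y$. Restriction of forms to a subspace is surjective, so $V_0\notin\mathrm{Bad}_k$.

*A smooth section.* Consider the $\ell$-dimensional subspaces $\mathcal L$ of the space of $n\times k$ matrices. By Lemma 12 and Bertini's theorem, all $\mathcal L$ in a nonempty Zariski-open set meet $\mathrm{Bad}_k$ only at zero and are transverse to $\mathcal Y$ elsewhere.

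Some real subspace of dimension $\ell$ passes through $V_0$ transversally to $\mathcal Y$. By the implicit function theorem, all nearby real subspaces contain a nonzero real point of $\mathcal Y$. Rational subspaces are dense among real ones. We can therefore choose a rational $\mathcal L$ that lies in the Zariski-open set and contains such a point.

The projectivization $Y$ of $\mathcal L\cap\mathcal Y$ is a smooth complete intersection of dimension $\ell-1-R\ge\Delta2^\Delta$ and degree at most $\Delta$. Complete intersections of positive dimension are connected, so $Y$ is geometrically integral.

*A rational point.* The variety $Y$ has a real point by construction, and a point over every $\mathbb Q_p$ by (K3). By (K2) it has a rational point. This gives a rational $V\in\mathcal Y\setminus\mathrm{Bad}_k$.

Since $n-k\ge M(\mathbf d,k)$, a general rational subspace of dimension $n-k$ is complementary to the columns of $V$ and is mapped surjectively by $\Lambda_V$. Append a basis of such a subspace to $V$ to obtain $T$. ∎

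Conditions (F1) and (F2) can be checked by linear algebra. The synthesizer can therefore find $T$ by enumeration. This search happens once and does not involve the inputs.

### 4.4 Complete synthesis for tame specifications

*Proof of Theorem 2.* The program tries the clauses in turn. It returns the first solution found, or $\bot$ if every clause fails.

Consider one clause and a rational input $x$. If $\mathrm{Reg}(x)$ is empty, the solution set is finite by (T1), and $\mathsf{Finite}$ settles the clause. If $\mathrm{Reg}(x)$ is nonempty and $r=0$, then $\mathsf{Open}$ finds a rational point in it.

It remains to treat $r\ge1$ with $\mathrm{Reg}(x)\ne\emptyset$. By (T2) and Proposition 13, after a fixed rational change of output coordinates, the leading forms have a rational frame $W$. Apply Algorithm 1 to $f(x,\cdot)$, and regard $\sigma$ as one more free parameter. Define

$$\Omega_x=\{(\sigma,t):D(t)\ne0,\ s>0,\ S_t\cap\mathrm{Reg}(x)\ne\emptyset\}.$$

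This is a semialgebraic family over $\mathbb Q$.

*The set $\Omega_x$ is open.* The spheres vary continuously where $D(t)\ne0$ and $s>0$. They lie in the zero set of $f$, and $\mathrm{Reg}(x)$ is open in that zero set.

*The set $\Omega_x$ is nonempty.* The set $\mathrm{Reg}(x)$ is a manifold of dimension $n-r$. By Lemma 9 it contains a point $y^*\notin Z$. At $y^*$, the gradients of $|y|^2$ and of the non-linear $f_i$ have independent images under $W^T$. The gradients of the linear $f_i$ are independent and are killed by $W^T$. Hence all $r+1$ gradients are independent, and Theorem 10(2) applies with $\sigma=|y^*|^2$.

The program now proceeds as follows.

> **Algorithm 2.** Solving a tame clause with $r\ge1$ and $\mathrm{Reg}(x)\neq\emptyset$
>
> 1. $(\sigma,t)\gets\mathsf{Open}(\Omega_x)$
> 2. $(c,A,s)\gets\mathsf{Sphere}(f(x,\cdot),W,\sigma;\ t)$
> 3. $w_0\gets\mathsf{FourSq}(s)$, padded with zeros
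> 4. With $w(v)=w_0-2\,\dfrac{v\cdot w_0}{|v|^2}\,v$, let $v\gets\mathsf{Open}\big(\{v\ne0:c+Aw(v)\in\mathrm{Reg}(x)\}\big)$
> 5. **return** $c+Aw(v)$, in the original coordinates

The map $v\mapsto w(v)$ is continuous and onto the real sphere $|w|^2=s$. So the set in Step 4 is open and nonempty. All computed values are rational, and the returned point is a solution.

Algorithm 2 always succeeds, so it is entered at most once per run. The bounds on time and output length follow from Lemma 5. ∎

Taking the lower-order coefficients as inputs gives an algorithmic form of Birch's theorem with real approximation.

**Corollary 14.** Fix rational forms $F_1,\dots,F_r$ of positive degrees at most $d$, with $b(F)\ge N(d,r)$. There is an error-free algorithm, running in expected polynomial time, for the following task. The input is a system $f$ of rational polynomials with leading forms $F$, and an open box with rational endpoints. The algorithm returns a nonsingular rational zero of $f$ in the box, or reports that the box contains no nonsingular real zero.

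*Proof.* The box and nonsingularity are expressed by strict inequalities. Every solution of the resulting clause is regular, so the clause is tame. Algorithm 2 finds a rational solution whenever there is a real one. ∎

**Remark 15.** Suppose that, for some fixed $k_0$, positive rationals can be written as sums of $k_0$ rational squares in deterministic polynomial time. Replacing $4$ by $\max\{4,k_0\}$ in the definition of $k(\mathbf d)$ then makes Theorem 2 deterministic, with a possibly larger $N$. Conversely, a deterministic version of Theorem 2, applied to $\sum y_i^2=x$, provides such an algorithm. So the two derandomization questions are equivalent.

## 5 Conclusion

Rational program synthesis is impossible in general. We have shown that it has a complete solution, with programs running in expected polynomial time, for generic specifications that have no equations or sufficiently many outputs. The single-output solver of [1] needs only one companion, Lagrange's four-square theorem, and it does need that companion.

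Three problems remain open. The first is to find a realistic value of $N(d,r)$. The second is whether generic specifications with equations and few outputs always have a program, even a slow one. The third is whether polynomial time is possible when the leading forms depend on the input. We do not know this even for $x_1y_1^3+\dots+x_ny_n^3=1$ with $n$ large.

## A Appendix for Section 2

*Proof of Proposition 3.* 1. Fix a real input and a solution $y$. Let $J=\{j:p_j(y)=0\}$.

Suppose that the gradients of the $f_i$ and of the $p_j$ with $j\in J$ are independent at $y$. Then arbitrarily near $y$ there are nonsingular zeros of $f$ at which all $p_j$ are positive and $\theta$ holds. These are regular solutions.

Consequently, if there is no regular solution, every solution lies in one of the sets

$$\Sigma_J=\{y\in\mathbb C^n:\ f=0,\ p_j=0\ (j\in J),\ \text{and the gradients of these polynomials are dependent}\}.$$

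By transversality, the corresponding set for the leading forms is contained in $\{0\}$. By (K5), each $\Sigma_J$ is finite. This proves (T1).

For (T2), the cone $B(F)$ meets $\{F=0\}$ at most in the origin. Hence $\dim B(F)\le r$, and $b(F)\ge n-r\ge N(d,r)$.

2. In each conjunction of the disjunctive normal form, merge the conditions on each polynomial into one. For example, $p\ge0\wedge p\le0$ becomes an equation. Discard conjunctions in which the conditions on a polynomial contradict each other. The equations and non-strict inequalities of each clause now involve distinct polynomials.

In a polynomial of total degree $e$, the part of degree $e$ in $y$ does not involve $x$. By Bertini's theorem, outside a proper algebraic subset of the coefficient space these parts are nonzero, and every subfamily has independent gradients at its nonzero common zeros. The Schwartz–Zippel lemma gives the bound $O(1/H)$. ∎

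## B Appendix for Section 3

*Proof of Theorem 4(3).* Tameness for large $n$ follows from Proposition 3. Suppose that a call program without $\mathsf{FourSq}$ realizes the specification.

Run it on a transcendental real number $\xi>0$, inside the ordered field $K=\mathbb Q(\xi)$. Answer each call with a solution in $K$ if there is one, and with $\bot$ otherwise. Every value in this finite run is a rational function of $\xi$.

If a call was answered with $\bot$, its real solution set contains no interval. It is therefore finite, and its elements are algebraic over $K$ of degree at least two. Let $\mathcal P$ be the finite set of their minimal polynomials, over all such calls.

A semialgebraic subset of $\mathbb R$ that is defined over $\mathbb Q$ and contains $\xi$ contains a neighbourhood of $\xi$. So, after replacing $\xi$ by any sufficiently close $x$:

- all comparisons have the same outcomes, and a divisor is zero exactly when it was zero at $\xi$;
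- every answer other than $\bot$ still satisfies its call;
- every real solution of a call answered with $\bot$ is a root of a specialized polynomial from $\mathcal P$.

By Hilbert's irreducibility theorem, the rational $x$ at which all polynomials in $\mathcal P$ remain irreducible are dense in $\mathbb R$ [14, Chapter 9]. For infinitely many positive rational $x$, the specialized run is therefore a valid run over $\mathbb Q$.

By Lagrange's theorem these runs must return a solution. We obtain rational functions $y_i\in\mathbb Q(x)$ with $\sum y_i(x)^2=x$ at infinitely many points, and hence identically. Evaluating at a negative number that is not a pole gives a contradiction. ∎
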